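# Factorial divergence of the hysteresis normal form of delayed FitzHugh–Nagumo neural systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Hysteresis between rest and spiking is often studied through an amplitude equation computed at a subcritical Hopf point. When the fold of cycles lies far from that point, the usual remedy is to raise the order of the equation. We ask whether the predicted bifurcation diagrams then converge. For the FitzHugh–Nagumo neuron with nonzero linear delayed feedback, they do not. At every simple, nonresonant Hopf point with nonzero first Lyapunov coefficient, the radial amplitude equation diverges at an exactly factorial rate. The amplitude may be any normalized linear functional of the first harmonic, and no further parameter values are excluded. As a consequence, for infinitely many $N$, all cycles predicted at the Hopf value by the normal form of order $2N+1$ have amplitude $O(N^{-1/2})$. Moreover, no curved arc of the bifurcation diagram is the limit of predicted arcs as $N\to\infty$.

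## 1. Introduction

A neuron with delayed self-feedback can either rest or fire at the same feedback strength. In Plant's version of the FitzHugh–Nagumo (FHN) model [1], this bistability is bounded by a subcritical Hopf bifurcation and a saddle-node bifurcation of limit cycles. Chen and Campbell [2] described the resulting hysteretic loop by a fifth-order normal form, obtained by the method of multiple scales. They noted that their approximation deteriorates away from the Hopf point, and suggested going to higher order when the fold lies outside its range. This raises a natural question.

**Question.** *Does the hysteretic loop predicted by the normal form converge to the true one as the order increases?*

High-order reductions of delay equations are in active use [3, 4], and the underlying invariant manifolds have a rigorous theory [5]. At hyperbolic equilibria, spurious roots of truncated amplitude equations have been studied numerically [3, 6]. At nonhyperbolic equilibria, it is known that centre manifolds need not be analytic [7], and Gevrey estimates are available for ordinary differential equations [8, 9]. Birkhoff normal forms are known to diverge generically [10, 11]. None of these results decides whether the Hopf normal form of a given delay equation diverges.

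We prove that it diverges, and determine the order of divergence, at every simple, nonresonant Hopf point of Plant's model with nonzero feedback and nonzero first Lyapunov coefficient. No such statement holds for all polynomial ordinary differential equations, since the Stuart–Landau equation is its own normal form. The delay is what forces the divergence: a linear delayed term allows the equation to be solved backwards without creating singularities.

The idea of playing entire continuation against Liouville's theorem is old; see Ushiki [12]. The closest result known to us is that of Gelfreich and Sauzin [13], who used Borel summation to show that the formal separatrix of a parabolic Hénon map diverges. Two further difficulties arise here. First, infinitely many eigenvalues interact with infinitely many harmonics, so the directions of the poles in the Borel plane are dense in a half-plane. Second, the divergence has to be found in one prescribed series, the radial amplitude equation. We solve the Borel-transformed equation along almost every ray and join the rays by a subharmonic estimate of Levinson–Domar type [14, 15].

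Section 2 classifies formal series by their growth. Section 3 defines the normal form to all orders, and states and proves the two theorems. Section 4 returns to the example of [2], and Sec. 5 concludes. A small-divisor estimate is proved in the appendix.

## 2. Classification of formal series

For $F=\sum F_ns^n$, let
$$\operatorname{gr}(F)=\limsup_{n\to\infty}\frac{|F_n|^{1/n}}{n}.$$
We call $F$ *Gevrey* if $\operatorname{gr}(F)<\infty$ and *subfactorial* if $\operatorname{gr}(F)=0$. It is *exactly factorial* if $0<\operatorname{gr}(F)<\infty$. Every convergent series is subfactorial. The next two lemmas are elementary.

**Lemma 1.** *The Gevrey class and the subfactorial class are each closed under sums, products, differentiation, integration, reciprocals (if $F_0\ne0$), and substitution and inversion of series of the form $s+O(s^2)$.*

*Proof.* The linear operations are clear. For the others, let $M_n=1+\max|F_j|^{1/(j-1)}$, where the maximum is over $2\le j\le n+1$ and over the given series. Then $M_n$ is $O(n)$ in the first class and $o(n)$ in the second.

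The $n$th coefficient of the result is unchanged if the given series are truncated after degree $n+1$. After this truncation, the result is holomorphic and bounded by $C$ on a disc of radius $1/(CM_n)$, with $C$ independent of $n$. Cauchy's estimate bounds the coefficient by $C(CM_n)^n$. ∎

**Lemma 2.** *If $\operatorname{gr}(F)>0$, there is $C$ such that, for infinitely many $N$, every zero of $\sum_{n\le N}F_ns^n$ satisfies $|s|\le C/N$.*

*Proof.* Take $0<\kappa<\operatorname{gr}(F)$. The sequence $|F_n|/(\kappa^nn!)$ is unbounded, so for infinitely many $N$ its $N$th term exceeds all earlier ones. For these $N$,
$$\Big|\frac{F_{N-j}}{F_N}\Big|\le\frac{(N-j)!}{\kappa^jN!}\le\Big(\frac{e}{\kappa N}\Big)^j .$$
The leading term therefore dominates the sum of the others when $|s|\ge 2e/(\kappa N)$. ∎

## 3. Normal form of the time-delayed FitzHugh–Nagumo neuron

### 3.1. The model

Let $x$ and $y$ be the deviations of the voltage and the recovery variable from the rest state, whose voltage is $v_0$. The model of [1, 2] reads
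$$
\begin{aligned}
\dot x&=(1-v_0^2)x-y+\mu\,x(t-\tau)+f(x),\qquad f(x)=-v_0x^2-\tfrac13x^3,\\
\dot y&=\rho(x-by).
\end{aligned}\tag{1}
$$
Write $\mu=\mu_c+\delta$ and
$$\Delta_\delta(z)=z+v_0^2-1+\frac{\rho}{z+\rho b}-(\mu_c+\delta)e^{-z\tau},\qquad \Delta=\Delta_0 .$$
We make three assumptions.

- **(H1)** $\rho,b,\tau>0$ and $\mu_c\neq0$.
- **(H2)** For some $\omega>0$, $i\omega$ is a simple zero of $\Delta$, and $\Delta(ik\omega)\ne0$ for all integers $k\ne\pm1$.
- **(H3)** $\operatorname{Re}\beta\ne0$, where
$$\beta=\frac1{\Delta'(i\omega)}\Big(\frac{4v_0^2}{\Delta(0)}+\frac{2v_0^2}{\Delta(2i\omega)}-1\Big).$$

Condition (H3) says that the first Lyapunov coefficient is nonzero. The hysteretic case of [2] is $\operatorname{Re}\beta>0$.

### 3.2. Normal form to all orders

We use formal power series in $W,\bar W,\delta$, with degrees $1,1,2$, and put $s=W\bar W$. The *harmonic* of $W^i\bar W^j\delta^n$ is $i-j$, and $F_k$ now denotes the part of $F$ of harmonic $k$. A bar conjugates the coefficients and exchanges $W$ and $\bar W$. The real part of a series in $(\delta,s)$ is taken coefficientwise.

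We seek $x=\sum_kx_ke^{ik\omega t}$, with $x_{-k}=\bar x_k$, together with an amplitude equation
$$\dot W=Wg(\delta,s),\qquad g=\sum_{n\ge1}g_n(\delta,s),\tag{2}$$
where $g_n$ is a homogeneous polynomial of degree $n$ in $(\delta,s)$. The slow time derivative is
$$L=gW\partial_W+\bar g\,\bar W\partial_{\bar W}.$$
It raises degrees, so holomorphic functions of $L$ are defined by their Taylor series.

The meaning of $W$ must also be fixed. Let $\ell$ be a bounded linear functional on $C([-\tau,0],\mathbb C^2)$, and set
$$\Lambda(z)=\ell\Big(\theta\mapsto e^{z\theta}\big(1,\tfrac{\rho}{z+\rho b}\big)^T\Big).$$
We call $\ell$ a *normalization* if $\Lambda(i\omega)=1$. We require $W$ to be the value of $\ell$ on the history of the first harmonic of $(x,y)$. Eliminating $y$ gives
$$\Delta_\delta(ik\omega+L)\,x_k=f(x)_k\quad(k\in\mathbb Z),\qquad \Lambda(i\omega+L)\,x_1=W.\tag{3}$$

Equations (2)–(3) are the method of multiple scales carried to all orders. After the usual scaling, $g_n$ governs the time scale $T_{2n}=\varepsilon^{2n}t$. The pseudo-inverse used in [2] corresponds to $\ell(u)=\bar q^{\,T}u(0)/|q|^2$, where $q=(1,\rho/(i\omega+\rho b))^T$. The spectral projection at the Hopf point and the first harmonic of the voltage are also normalizations. In all cases
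$$g_1=\alpha\delta+\beta s,\qquad \alpha=e^{-i\omega\tau}/\Delta'(i\omega).$$

The normal form of order $2N+1$ predicts cycles of amplitude $r=\sqrt s$ on the set
$$\mathcal B_N=\Big\{(\delta,s)\in\mathbb R\times(0,\infty):\ \sum_{n\le N}\operatorname{Re}g_n(\delta,s)=0\Big\}.$$
At the Hopf value, the radial equation is $\dot s=G(s)$, where $G(s)=2s\operatorname{Re}g(0,s)$.

**Theorem 1.** *Assume (H1)–(H3) and fix any normalization. Then $G$ is exactly factorial:*
$$0<\limsup_{n\to\infty}\frac{|\operatorname{Re}g_n(0,1)|^{1/n}}{n}<\infty .$$
*Moreover, if a formal change of amplitude $s=\Phi(\tilde s)=\tilde s+O(\tilde s^2)$ transforms $\dot s=G(s)$ into $\dot{\tilde s}=\tilde G(\tilde s)$, then $\Phi$ and $\tilde G$ are not both subfactorial.*

Thus reducing the radial equation to a polynomial only moves the divergence into the formula for the measured amplitude.

**Theorem 2.** *Assume (H1)–(H3) and fix any normalization.*

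*(a) For $m=0$ and for almost every real $m$, the series $\operatorname{Re}g(ms,s)$ is exactly factorial.*

*(b) For each such $m$ there is $C$ such that, for infinitely many $N$, every point of $\mathcal B_N$ on the line $\delta=ms$ has $s\le C/N$.*

*(c) Let $\mathcal C$ be a compact connected subset of $\{s>0\}$ that is not contained in a line through the origin. Then there are no compact connected sets $\mathcal C_N\subset\mathcal B_N$, defined for all large $N$, that converge to $\mathcal C$ in the Hausdorff distance.*

For $m=0$, part (b) says that the predicted jump at the Hopf point, when there is one, is $O(N^{-1/2})$ along a subsequence. Part (c) applies to every curved arc of the true diagram, and in particular to an arc through a nondegenerate fold.

### 3.3. Derivation of the upper bound

Fix $R\in(0,1]$. For $0\le j\le3$ and a series $F$ whose monomials have coefficients $F_\nu$ and degrees $d_\nu\ge j$, put
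$$\|F\|_j=\sum_\nu|F_\nu|\,\frac{R^{(d_\nu-j)/2}}{\Gamma(1+(d_\nu-j)/2)} .$$
Since $\Gamma(1+u)\Gamma(1+u')\le\Gamma(1+u+u')$ for $u,u'\ge0$, we have
$$
\begin{gathered}
\|FF'\|_{i+j}\le\|F\|_i\|F'\|_j,\qquad \|F\|_j\le2\sqrt R\,\|F\|_{j+1},\\
\|\delta F\|_j\le R\|F\|_j,\qquad \|LF\|_j\le3R\,\|g\|_2\|F\|_j .
\end{gathered}\tag{4}
$$
For the last inequality, $L$ multiplies a monomial of degree $d$ by $n_1g+n_2\bar g$ with $n_1+n_2\le d$, and $d\le3\big(1+(d-j)/2\big)$.

**Lemma 3.** *Equations (3) have a unique formal solution with $x=W+\bar W+h$ and $h$ of degree at least two. For all small $R$, the norms $\|h\|_2$ and $\|g\|_2$ are bounded independently of $R$.*

*Proof.* Let $E(z,\delta)$ consist of the Taylor terms of order at least two of $\Delta_\delta(i\omega+z)/\Lambda(i\omega+z)$. Then (3) is equivalent to
$$
\begin{aligned}
&h_k=\Delta_\delta(ik\omega+L)^{-1}f(x)_k\quad(k\neq\pm1),\qquad h_1=\overline{h_{-1}}=\big(\Lambda(i\omega+L)^{-1}-1\big)W,\\
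&\Delta'(i\omega)\,gW=\delta e^{-i\omega\tau}W+f(x)_1-E(L,\delta)W .
\end{aligned}\tag{5}
$$
Iterate (5) from zero, updating first $h$ and then $g$. The terms of degree $d$ of the new $h$ involve only terms of lower degree. Those of the new $g$ involve $h$ up to degree $d$ and $g$ below degree $d$. Each coefficient therefore stabilizes, which gives existence and uniqueness.

By (H2), the functions $1/\Delta_\delta(ik\omega+z)$ with $k\ne\pm1$ are holomorphic and uniformly bounded on a fixed bidisc in $(z,\delta)$. Suppose that $\|h\|_2\le C_1$ and $\|g\|_2\le C_2$. For small $R$, the operators $\Delta_\delta(ik\omega+L)^{-1}$ then have norm at most a constant independent of $k$, $C_1$ and $C_2$. By (4),
$$
\begin{gathered}
\|f(x)\|_2\le4|v_0|+O(\sqrt R),\qquad \|f(x)_1\|_3\le4|v_0|C_1+1+O(\sqrt R),\\
\|(\Lambda(i\omega+L)^{-1}-1)W\|_2=O(\sqrt R),\qquad \|E(L,\delta)W\|_3=O(R).
\end{gathered}
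$$
The second bound uses that $(W+\bar W)^2$ has no first harmonic. The last two use $\|LW\|_3=\|g\|_2$ and $\|\delta W\|_3=1$.

Choose $C_1$ large, then $C_2$ large, then $R$ small. The iteration preserves both bounds, and they pass to the coefficientwise limit. ∎

In particular, $\operatorname{Re}g(ms,s)$ is Gevrey for every $m$. We fix one sufficiently small value of $R$ in the norms $\|\cdot\|_j$ and call it $R_1$.

### 3.4. Derivation of the lower bound

Throughout this subsection $\delta=0$. We represent functions of the slow time as Laplace integrals $\int e^{-t\xi}F(\xi)\,d\xi$. Products then become convolutions along rays, and $d/dt$ becomes multiplication by $-\xi$. Working with exponential weights in the $\xi$-plane is a standard technique [16].

Let
$$\Sigma_R=\{0<|\xi|<R,\ |\arg\xi|<2\pi\},$$
regarded as a subset of the Riemann surface of the logarithm. The transformed version of (3) is
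$$\Delta(ik\omega-\xi)X_k(\xi)=f(X)_k(\xi),\qquad k\in\mathbb Z,\tag{6}$$
where the products in $f(X)$ are convolutions in both $\xi$ and $k$. With $\bar\Lambda(z)=\overline{\Lambda(\bar z)}$, we associate to a solution of (6) the functions
$$W_+=\Lambda(i\omega-\xi)X_1,\qquad W_-=\bar\Lambda(-i\omega-\xi)X_{-1},\qquad S=W_+*W_- .\tag{7}$$

#### 3.4.1. The solution near the origin

**Lemma 4.** *There are $R_0\in(0,\rho b/4)$ and a holomorphic solution of (6) on $\Sigma_{2R_0}$ such that*
$$|X_k(\xi)|\le c_k|\xi|^{-1/2},\qquad \sum_k e^{|k|}c_k<\infty,$$
*and $S\not\equiv0$. If $G$ is subfactorial, then $S$ extends holomorphically to $\Sigma_\infty$.*

*Proof.* **Step 1: the algebra.** Consider the holomorphic functions on $\Sigma_R$ for which
$$\|F\|_{\mathcal A}=\pi\sqrt R\,\sup|\xi|^{1/2}e^{-T|\xi|}|F(\xi)|<\infty .$$
They form a Banach algebra under convolution. Adjoin a unit $\mathbf1$ and call the result $\mathcal A$. In this proof, products of elements of $\mathcal A$ are convolutions. The map $\partial F=-\xi F$, $\partial\mathbf 1=0$, is a bounded derivation.

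Put $c=-1/(2\operatorname{Re}\beta)$, $\sigma_+=\beta/(2\operatorname{Re}\beta)$ and $\sigma_-=\bar\sigma_+$, so that $\sigma_++\sigma_-=1$. Define
$$P(\xi)=1,\qquad Q(\xi)=-\log\xi,\qquad Z_\pm(\xi)=\xi^{\sigma_\pm-1}/\Gamma(\sigma_\pm).$$
Direct integration gives
$$\partial P=-P^2,\qquad \partial Q+PQ=P^2,\qquad \partial Z_\pm=-\sigma_\pm PZ_\pm,\qquad Z_+Z_-=P .$$
Also $\|P^n\|_{\mathcal A}\le\pi R^n/(n-1)!$, and $\|P\|_{\mathcal A}$ and $\|Q\|_{\mathcal A}$ tend to zero as $T\to\infty$.

Let $S=cP(\mathbf1+h)$ with $\|h\|_{\mathcal A}\le1/8$. Then
$$\|S^n\|_{\mathcal A}\le\pi(2|c|R)^n/(n-1)! .$$
Hence $F(S)$ converges absolutely for small $R$ if $F$ is Gevrey, and for every $R$ if $F$ is subfactorial. Its norm, and its Lipschitz constant as a function of $h$, are bounded uniformly in $T$.

**Step 2: the amplitude.** Define a real number $\nu$ and real series $\psi,\Theta$ without constant term by
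$$\frac1{G}=-\frac c{s^2}+\frac\nu s+\psi'(s),\qquad \frac gG=\frac{\sigma_+}s+i\Theta'(s).$$
By Lemmas 1 and 3, $\psi$ and $\Theta$ are Gevrey, and $\psi$ is subfactorial if $G$ is. The formal relation $t=c/s+\nu\log s+\psi(s)+\text{const}$ suggests the equation
$$(\mathbf1+h)^{-1}-\mathbf1-\nu Q+\nu P\log(\mathbf1+h)+P\psi(S)=0,\qquad S=cP(\mathbf1+h).\tag{8}$$
Equivalently,
$$h=h^2(\mathbf1+h)^{-1}-\nu Q+\nu P\log(\mathbf1+h)+P\psi(S).$$
For small $R$ and large $T$, the right-hand side is a contraction of the ball $\|h\|_{\mathcal A}\le1/8$. If $G$ is subfactorial, the same holds for every $R$, with $T$ depending on $R$.

Decreasing $R$ or increasing $T$ decreases the norm, so these fixed points agree on common domains. Thus, in the subfactorial case, $S$ extends to $\Sigma_\infty$. In every case $S\not\equiv0$, because $\mathbf1+h$ is invertible.

Now take $R$ small. Put $H=\partial h-P(\mathbf1+h)$, so that $\partial S=cPH$. Applying $\partial+P$ to (8) gives
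$$H(\mathbf1+h)^{-2}\big(-c\mathbf 1+\nu S+S^2\psi'(S)\big)=cP .$$
The last factor on the left is the series $s^2/G$ evaluated at $S$. Therefore
$$H=(\mathbf1+h)\,(G/s)(S),\qquad \partial S=G(S).$$
Fix a value of $\log c$ and set
$$W_\pm=c^{\sigma_\pm}Z_\pm(\mathbf1+h)^{\sigma_\pm}\exp(\pm i\Theta(S)).$$
The preceding identities give
$$W_+W_-=S,\qquad \partial W_+=W_+\,g(S),\qquad \partial W_-=W_-\,\bar g(S).\tag{9}$$

**Step 3: the harmonics.** For large $T$ we have $\|\Theta(S)\|_{\mathcal A}\le1$, by dominated convergence. Then $W_\pm$ is $Z_\pm$ times an element whose norm is bounded independently of $R$. A product of $d$ factors $Z_\pm$ is bounded pointwise by $C^d|\xi|^{d/2-1}/\Gamma(d/2)$. Hence
$$\|W_+^iW_-^j\|_{\mathcal A}\le\frac{(C\sqrt R)^{d}}{\Gamma(1+d/2)},\qquad d=i+j\geq1,$$
with $C$ independent of $R$.

Choose $R=2R_0$ so small that $eC\sqrt R\le\sqrt{R_1}$. A monomial of harmonic $k$ has degree at least $|k|$. The substitution $F\mapsto F(W_+,W_-)$ is therefore a homomorphism satisfying
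$$\sum_ke^{|k|}\|F_k(W_+,W_-)\|_{\mathcal A}\le\|F\|_0 .$$
By (9), it transforms $L$ into $\partial$. Both operators have small norm, so it also transforms the Taylor series in $L$ that occur in (3) into the same series in $-\xi$. Thus $X_k=x_k(W_+,W_-)$ satisfies (6), (7) and the stated bounds. ∎

#### 3.4.2. Continuation along almost every ray

Write $\xi=\eta e^{i\phi}$. The following estimate is proved in the appendix.

**Lemma 5.** *There are $\gamma\in(0,1)$ and a measurable $2\pi$-periodic function $K\ge1$, with $\int_0^{2\pi}K^\gamma d\phi<\infty$, that have the following property. If $K(\phi)<\infty$, then for every $k$, on the half-line $\eta\ge R_0$:*

- *$\Delta(ik\omega-\xi)$ has no zeros, and $|ik\omega+\rho b-\xi|^{-1}\le K(\phi)$;*
- *$1/\Delta(ik\omega-\xi)=m'+m''$ with $\|m'\|_{L^\infty}+\|m''\|_{L^4}\le K(\phi)$.*

**Lemma 6.** *Let $|\phi|<2\pi$ and $K=K(\phi)<\infty$. The solution of Lemma 4 extends to a solution of (6) on the whole ray, with*
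$$\sum_ke^{|k|}\|e^{-T\eta}X_k\|_{L^1(0,\infty)}<\infty,\qquad T=C_0K^4 .$$
*The corresponding function $S_\phi(\eta)$, defined by (7), is real analytic for $\eta>0$ and satisfies*
$$|S_\phi(\eta)|\le CK^2e^{(T+\tau)\eta}.\tag{10}$$
*The constants $C_0$ and $C$ do not depend on $\phi$.*

*Proof.* **Existence.** Write $X=X^0+X^1$. Here $X^0$ is the local solution restricted to $\eta<R_0$, and $X^1$ is supported in $\eta\ge R_0$. We must solve
$$X^1_k=\frac{1_{\eta\ge R_0}}{\Delta(ik\omega-\xi)}\,f(X^0+X^1)_k .\tag{11}$$
For $T\ge1$, define
$$[F]_p=\sum_ke^{|k|}\|e^{-T\eta}F_k\|_{L^p},\qquad \|F\|_{\mathcal X}=[F]_1+[F]_4,\qquad \|F\|_{\mathcal Y}=[F]_1+[F]_\infty .$$
By Lemma 5 and Hölder's inequality, the multiplier in (11) maps $\mathcal Y$ to $\mathcal X$ with norm at most $CK$. Young's inequality gives
$$\|F*F'\|_{\mathcal Y}\le([F]_1+[F]_{4/3})\|F'\|_{\mathcal X},\qquad \|F*F'\|_{\mathcal Y}\le[F]_1\|F'\|_{\mathcal Y}.$$
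By Lemma 4, $f(X^0)$ is bounded and compactly supported, and
$$[X^0]_1+[X^0]_{4/3}\le CT^{-1/4},\qquad \|1_{\eta\ge R_0}f(X^0)\|_{\mathcal Y}\le C/T .$$

On the ball $\|X^1\|_{\mathcal X}\le T^{-1/4}$, the right-hand side of (11) therefore has Lipschitz constant at most $CKT^{-1/4}$. Its value at zero has norm at most $CK/T$. It is a contraction of this ball whenever $T\ge C_0K^4$, with $C_0$ large.

The solution is also unique on each bounded interval. Indeed, the norm of any solution supported in $\eta\ge R_0$ decays exponentially in $T$, so that solution lies in the ball when $T$ is large.

**The bound.** The multipliers in (7) are at most $CKe^{\tau\eta}$. Hence $e^{-(T+\tau)\eta}W_\pm$ is the sum of a function bounded by $C\eta^{-1/2}1_{\eta<R_0}$ and a function of norm at most $CK$ in $L^1\cap L^4$. Young's inequality gives (10), and $S_\phi$ is continuous for $\eta>0$.

**Analyticity.** Fix $\eta_1>R_0$. For complex $\zeta$ near $1$, pose (11) on $0<\eta<\eta_1$ with $\xi=\zeta\eta e^{i\phi}$. Each convolution then carries the factor $\zeta e^{i\phi}$.

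The known part $X^0$ is holomorphic in $\zeta$, by Lemma 4. The multipliers are holomorphic in $\zeta$ and bounded uniformly in $k$ and in $\eta\in[R_0,\eta_1]$. This holds because the segment avoids their poles and $\Delta(ik\omega-\xi)\to\infty$ as $|k|\to\infty$, uniformly for bounded $\xi$.

For large $T$, the same contraction therefore gives a solution holomorphic in $\zeta$. The value of $W_+*W_-$ at a fixed $\eta<\eta_1$ is then holomorphic in $\zeta$. By uniqueness, it equals $S_\phi(\zeta\eta)$ for real $\zeta$. Hence $S_\phi$ is real analytic. ∎

#### 3.4.3. Backward continuation in time

The next lemma uses the linearity of the delayed term.

**Lemma 7.** *Let $|\phi_0|<\pi/2$ and $K(\phi_0)<\infty$. Then the Laplace transform of $S_{\phi_0}$ along its ray extends to an entire function $\mathcal S(t)$.*

*Proof.* Put $Y_k=\rho X_k/(ik\omega+\rho b-\xi)$ and
$$(x,y)(t,\vartheta)=\sum_ke^{ik\vartheta}\int_0^{\infty e^{i\phi_0}}e^{-t\xi}(X_k,Y_k)\,d\xi .$$
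By Lemmas 5 and 6, these functions are holomorphic for $|\operatorname{Im}\vartheta|<1$ and for $t$ in the half-plane
$$\mathcal H=\{\operatorname{Re}(te^{i\phi_0})>T\}.$$
This half-plane is invariant under positive real shifts.

Let $\mathcal D=\partial_t+\omega\partial_\vartheta$. Equation (6) says that $(x,y)$ satisfies (1), with $d/dt$ replaced by $\mathcal D$ and the delayed term evaluated at $(t-\tau,\vartheta-\omega\tau)$. Hence, for $t\in\mathcal H$,
$$
\begin{aligned}
\mu_c\,x(t,\vartheta)&=\big[\mathcal Dx-(1-v_0^2)x+y-f(x)\big](t+\tau,\vartheta+\omega\tau),\\
y(t,\vartheta)&=e^{\rho b\tau}y(t+\tau,\vartheta+\omega\tau)-\rho\int_0^\tau e^{\rho b\theta}x(t+\theta,\vartheta+\omega\theta)\,d\theta .
\end{aligned}
$$
Since $\mu_c\ne0$ and $f$ is a polynomial, these formulas extend first $x$ and then $y$ holomorphically to $\mathcal H-\tau$. The formulas remain valid there by the identity theorem, so the step can be repeated. The half-planes $\mathcal H-n\tau$ exhaust $\mathbb C$. Therefore $x$ and $y$ are entire in $t$.

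Let $u_1(t)$ be the first Fourier coefficient of $(x,y)$ in $\vartheta$. The Laplace transform of $W_+$ equals $\ell\big(\theta\mapsto e^{i\omega\theta}u_1(t+\theta)\big)$, which is entire. The same argument applies to $W_-$. The product of these two transforms is $\mathcal S$. ∎

#### 3.4.4. Proof of Theorem 1

The upper bound is Lemma 3. Suppose, for a contradiction, that $G$ is subfactorial.

By Lemma 4, $S$ is holomorphic on $\Sigma_\infty$. Whenever $K(\phi)<\infty$, the functions $S(\eta e^{i\phi})$ and $S_\phi(\eta)$ are real analytic and agree for small $\eta$, so they agree for all $\eta$. By (10), the subharmonic function $U=\log^+|S|$ satisfies
$$U(\eta e^{i\phi})\le CK(\phi)^4(1+\eta)\quad\text{for almost every }\phi.\tag{12}$$

We now make this bound uniform. For $0<p<1$ and a closed disc $B\subset\Sigma_\infty$ with centre $\xi_0$,
$$U(\xi_0)^p\le\frac{C_p}{|B|}\int_BU^p.\tag{13}$$
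This inequality is classical (compare [15]), and we recall its proof. Let $d$ be the distance to $\partial B$, and let $d^2U^p$ attain its maximum at $\xi_*$. We may assume that this maximum is positive. On the disc of radius $d(\xi_*)/2$ about $\xi_*$ we have $U\le2^{2/p}U(\xi_*)$. The mean value inequality gives
$$U(\xi_*)\le C_p\,d(\xi_*)^{-2}\,U(\xi_*)^{1-p}\int_BU^p,$$
and (13) follows from the choice of $\xi_*$.

Apply (13) with $p=\gamma/4$ to discs of radius $|\xi_0|/2$. By (12) and the integrability of $K^\gamma$, there is $C$ such that
$$|S(\xi)|\le e^{C(1+|\xi|)}\qquad\text{for }|\arg\xi|\le3\pi/2 .$$

The Laplace transforms of $S$ along the rays $|\phi|\le\pi$ therefore converge in the half-planes $\operatorname{Re}(te^{i\phi})>C$. By Cauchy's theorem, the transforms along nearby rays agree on the overlap of their half-planes. One of them agrees with the entire function $\mathcal S$ of Lemma 7, so all of them do. Taking $\phi=-\arg t$ gives
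$$|\mathcal S(t)|\le\frac{e^C}{|t|-C}\qquad\text{for all }|t|>C .$$
Liouville's theorem yields $\mathcal S\equiv0$, and hence $S\equiv0$. This contradicts Lemma 4. Thus $\operatorname{gr}(G)>0$.

For the last assertion, note that $G=(\Phi'\tilde G)\circ\Phi^{-1}$. If $\Phi$ and $\tilde G$ were both subfactorial, Lemma 1 would make $G$ subfactorial. ∎

### 3.5. Consequences for the hysteretic loop

*Proof of Theorem 2.* (a) The case $m=0$ is Theorem 1, and Lemma 3 gives the upper bound for every $m$. We pass from one slope to almost every slope by a polynomial inequality, as in [10].

The polynomial $p_n(m)=\operatorname{Re}g_n(m,1)$ has degree at most $n$. Suppose that $|p_n(m)|^{1/n}/n\to0$ on a set of positive measure. By Egorov's theorem, the convergence is uniform on a compact set $J$ of positive measure. Choose an interval $I$ containing $J$ and $0$. The Remez inequality [17, Sec. 5.1] gives
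$$|p_n(0)|\le\sup_I|p_n|\le\big(4|I|/|J|\big)^n\sup_J|p_n| .$$
Then $|p_n(0)|^{1/n}/n\to0$, which contradicts Theorem 1.

(b) Apply Lemma 2 to the series $\sum p_n(m)s^n$.

(c) On $\mathcal C$, the slope $\delta/s$ ranges over a nondegenerate interval. Choose $m$ in its interior such that (b) holds. Suppose that $\mathcal C_N\to\mathcal C$. For all large $N$, the set $\mathcal C_N$ lies in a fixed half-plane $s\ge s_0>0$ and contains points with slopes on both sides of $m$. Being connected, it meets the line $\delta=ms$ at a point with $s\ge s_0$. This contradicts (b). ∎

**Remark.** The particular form of $f$ affects only the formula for $\beta$ and the constants in the estimates. Both theorems hold, with the same proofs, for any real polynomial $f=O(x^2)$, provided that the corresponding coefficient $\beta$ has nonzero real part. They also hold, with $y$ deleted, for the scalar equation $\dot x=Ax+\mu x(t-\tau)+f(x)$ under the corresponding hypotheses.

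## 4. Numerical illustration

The figures in this section are rounded evaluations. They are not used in the proofs.

The example of [2] has $b=0.8$, $\rho=0.5$, $\tau=15$ and $v_0\approx-1.1994$. Its Hopf point is $\mu_c\approx-0.8048$, with $\omega\approx0.6237$. We find
$$\Delta(0)\approx2.5,\qquad \Delta(2i\omega)\approx1.35+1.0i,\qquad \Delta'(i\omega)\approx13.4+1.7i,\qquad \beta\approx0.19-0.10i .$$
For $k\ge2$,
$$\operatorname{Im}\Delta(ik\omega)\ge k\omega\Big(1-\frac{\rho}{k^2\omega^2+\rho^2b^2}\Big)-|\mu_c|>0.07 .$$
To this accuracy, the example satisfies (H1)–(H3).

The prediction is already delicate at fifth order. In the arXiv version of [2], the expansion of the delayed term does not include $\tfrac12\tau^2\partial_{T_2}^2\boldsymbol U_{1\tau}$ at order $\varepsilon^5$. This term is contained in (3). In the notation and eigenvector scaling of [2], it adds
$$\tfrac12\tau^2\mu_c\,\alpha\,\beta_3(2\beta_3+\bar\beta_3)$$
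to the quintic coefficient $c_5$.

With the reported values $\alpha\approx-0.0738+0.0040i$ and $\beta_3\approx0.0043-0.0023i$, the real part of $c_5$ changes from about $-1.4\times10^{-4}$ to about $+1.8\times10^{-4}$. The complete fifth-order equation then has no cycle at $\mu_c$. This does not affect the hysteretic loop found in [2] by numerical continuation.

## 5. Conclusions

We have shown that, under (H1)–(H3), the amplitude equation of the delayed FHN neuron is an exactly factorial series for every normalization. Its truncations keep their usual asymptotic meaning as the Hopf point is approached. However, they do not converge to the hysteretic loop of a fixed system as the order grows. Along a subsequence of orders, any jump predicted at the Hopf value tends to zero.

Some questions remain open. Theorem 2 concerns the full sequence of diagrams. It does not exclude a favourable subsequence, and it does not treat the predicted loop width as a separate numerical sequence. We have not determined the value of $\operatorname{gr}(G)$. Degenerate Hopf points and nonlinear delayed feedback are also not covered.

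## Appendix A. Proof of Lemma 5

The function $(z+\rho b)\Delta(z)$ is entire and of exponential type. Its zeros $\lambda$ are those of $\Delta$, and $\Delta(0)\neq0$, so
$$\sum_\lambda|\lambda|^{-6/5}<\infty .$$
Each vertical strip contains only finitely many zeros. Their nonzero real parts are therefore bounded away from zero.

**1. Distance from a ray to the poles.** Let $\lambda$ be a zero of $\Delta$ or the point $-\rho b$. Let $d_\lambda(\phi)$ be the distance from the half-line $\{\eta e^{i\phi}:\eta\ge R_0\}$ to the set $i\omega\mathbb Z-\lambda$. We claim that
$$\int_0^{2\pi}d_\lambda(\phi)^{-9/10}\,d\phi\le C\quad\text{uniformly in }\lambda.\tag{A.1}$$
If $\operatorname{Re}\lambda=0$, this follows from $d_\lambda\ge R_0|\cos\phi|$. Otherwise,
$$d_\lambda(\phi)\ge|\cos\phi|\,\operatorname{dist}\big(\operatorname{Im}\lambda-\operatorname{Re}\lambda\,\tan\phi,\ \omega\mathbb Z\big).$$
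With $u=\tan\phi$, the integral in (A.1) is at most
$$2\int_{\mathbb R}(1+u^2)^{-11/20}\operatorname{dist}\big(\operatorname{Im}\lambda-u\operatorname{Re}\lambda,\ \omega\mathbb Z\big)^{-9/10}du .$$
The second factor has uniformly bounded integral over every unit interval, because $|\operatorname{Re}\lambda|$ is bounded below. The suprema of the first factor over the intervals $[j,j+1]$ are summable. This proves (A.1).

**2. Large zeros.** Suppose that $|z|\ge R_*$ and $|\Delta(z)|\le1$. Then $\mu_ce^{-z\tau}=z+O(1)$, and so
$$\Delta'(z+\zeta)=\tau ze^{-\zeta\tau}+O(1)\qquad\text{for }|\zeta|\le\zeta_0=\min\big(1,\tfrac1{4\tau}\big).$$
If $R_*$ is large, then $|\Delta'(z+\zeta)-\tau z|\le\tau|z|/2$ on this disc. By Rouché's theorem, $\Delta$ has a zero $\lambda$ with $|z-\lambda|<\zeta_0$. Integrating $\Delta'$ from $\lambda$ to $z$ gives
$$\frac1{|\Delta(z)|}\le\frac{C}{|\lambda|\,|z-\lambda|}.\tag{A.2}$$

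**3. The decomposition.** Put $z=ik\omega-\xi$. Let $m''=1/\Delta(z)$ where $|z|\ge R_*$ and $|\Delta(z)|\le1$, and let $m''=0$ elsewhere. Integrating the fourth power of (A.2) along the half-line gives, for every $k$,
$$\|m''\|_{L^4}^4\le CD(\phi),\qquad D(\phi)=\sum_\lambda|\lambda|^{-4}d_\lambda(\phi)^{-3}.$$
By (A.1) and the subadditivity of $u\mapsto u^{3/10}$,
$$\int_0^{2\pi}D^{3/10}d\phi\le C\sum_\lambda|\lambda|^{-6/5}<\infty .$$

Let $\mathcal F$ consist of $-\rho b$ and the finitely many zeros in $|z|\le R_*$. Let $n\ge1$ bound the multiplicities of these zeros. The remainder $m'=1/\Delta-m''$ is bounded by $C\big(1+\sum_{\lambda\in\mathcal F}d_\lambda^{-n}\big)$. The lemma therefore holds with
$$K=C\Big(1+D^{1/4}+\sum_{\lambda\in\mathcal F}d_\lambda^{-n}\Big),\qquad \gamma=\frac9{10n}.\qquad∎$$
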